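# Complex zeros, spline regularity and the diagonal scaling of the isogeometric mass matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loli, Sangalli and Tani precondition the isogeometric mass matrix with a diagonally scaled Kronecker product, and observe a roughly linear growth of the condition number with the degree $p$. We ask for which geometries and splines this scaling is robust in $p$, on one patch with a positive, continuous, piecewise polynomial Jacobian. For $C^0$ splines on a fixed mesh, the condition number is bounded if and only if the Jacobian has no zero in the closed complex polydiscs built on the elements. We compute its limit, and show that a zero inside a polydisc forces exponential growth. For $C^k$ splines with fixed $k\ge1$, a non-constant polynomial Jacobian and a sufficiently fine fixed mesh, it grows at least like $p^{4k-2}$, and this exponent is attained. For $C^{p-1}$ splines on uniform open knot vectors, with mesh size a small multiple of $1/p$, it grows exponentially for every non-constant polynomial Jacobian, and no other diagonal scaling makes it tend to 1.

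## 1. Introduction

Isogeometric analysis [8] represents both the domain and the discrete solution by splines, often of high degree and regularity. Systems with the mass matrix $\mathbf M$ occur at each step of an explicit time integrator and in each $L^2$-projection. They need a preconditioner, because the B-spline basis is exponentially ill-conditioned in $p$ (see [1] for the Bernstein case).

At fixed degree, the diagonal $\mathbf D$ of $\mathbf M$ is a classical choice [15]. The parametric mass matrix $\widehat{\mathbf M}$ is a Kronecker product, and gives a condition number at most $\chi=\max\omega/\min\omega$, where $\omega$ is the Jacobian determinant. Gao and Calo [7] and Chan and Evans [5] incorporate the geometry in different ways. For the latter method, Owezarek and Barham [11] recently proved the bound $(\chi+1)^2/(4\chi)$ in every degree.

Loli, Sangalli and Tani [10] proposed
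$$\mathcal M=\mathbf D^{1/2}\widehat{\mathbf D}^{-1/2}\,\widehat{\mathbf M}\,\widehat{\mathbf D}^{-1/2}\mathbf D^{1/2},\qquad \widehat{\mathbf D}=\operatorname{diag}\widehat{\mathbf M},$$
which is about as cheap to invert as $\widehat{\mathbf M}$. They proved that the preconditioned condition number $\kappa$ tends to 1 as the mesh size $h\to0$ at fixed $p$. Their tests, for $p\le6$, suggest that $\kappa-1$ is linear in $p$; see [10, Remark 3] and [2]. The same scaling is used for Maxwell's equations in [9], on top of a preconditioner that is proved to be degree-robust before scaling. We know of no published bound for $\mathcal M$ that is subexponential in $p$.

In this paper we ask *for which geometries, and for how much regularity, the scaling preserves the degree robustness of $\widehat{\mathbf M}$*. The answer has three parts.

- For $C^0$ splines on a fixed mesh, robustness is decided by the complex zeros of $\omega$. In the robust case, the limit of $\kappa$ is the ratio of the extreme values of $\omega(\operatorname{Re}z)/|\omega(z)|$ on certain polydiscs (Theorem 1). On fine meshes, $\kappa\le1+Ch$ uniformly in $p$ (Corollary 1).
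- One continuous derivative is enough to lose robustness. For fixed regularity $k\ge1$, on a fixed mesh free of such zeros, $\kappa\ge cp^{4k-2}$ as soon as $\omega$ has a nonzero derivative across some interior mesh hyperplane (Theorem 2).
- For maximal regularity on uniform meshes with at least $2p$ spans, every stable diagonal scaling is almost constant on a block of B-splines near the boundary (Theorem 3). Hence, for a non-constant polynomial $\omega$, no bound on $\kappa$ is polynomial in $p$ and uniform in $h$. The transition occurs when $p$ is of order $\log(1/h)$ (Theorem 4 and Corollary 2).

Two of our tools adapt known ideas: semiclassical defect measures [16], and the exponentially accurate pseudomodes of non-normal matrices studied by Trefethen and Chapman [14].

Section 2 fixes the notation, and Section 3 studies the scaling on one element. Sections 4, 5 and 6 treat $C^0$, $C^k$ and $C^{p-1}$ splines. Section 7 gives examples and Section 8 concludes.

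## 2. Preliminaries

### 2.1. B-splines and geometry

We work on $[0,1]^d$, with a tensor-product mesh of closed elements $Q=I_1\times\dots\times I_d$ and largest knot span $h$. The knot vectors are open, and interior knots have multiplicity $p-k$, where $0\le k\le p-1$. The B-splines $B_i$ thus have degree $p$ and regularity $C^k$ (see [4]), and
$$[\mathbf M]_{ij}=\int\omega B_iB_j,\qquad[\widehat{\mathbf M}]_{ij}=\int B_iB_j .$$

**Assumption 1.** The weight $\omega$ is continuous and positive on $[0,1]^d$. It is a polynomial on each element of a fixed *geometry mesh*, which all our meshes refine.

This holds for the Jacobian of a regular $C^1$ spline parametrization, and is assumed throughout. We write $\omega_Q$ for the polynomial equal to $\omega$ on $Q$.

Functions may be complex-valued, and $\|\cdot\|$ is the unweighted $L^2$ norm or the induced operator norm. The constants $c,C>0$ never depend on $p$. They may depend on $\omega$, and also on the mesh and on $k$ when these are declared fixed.

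### 2.2. Diagonal scalings as operators

A real vector $g$ defines the *multiplier* $T_g$ by $T_gB_i=g_iB_i$. If $\mathbf G=\operatorname{diag}(g)$ is invertible, let $\kappa(g)$ be the condition number of $\mathbf M$ preconditioned by $\mathbf G\widehat{\mathbf M}\mathbf G$. It is the ratio of the largest to the smallest value of
$$\int\omega|u|^2\Big/\|T_gu\|^2\tag{2.1}$$
over nonzero splines $u$. The preconditioner $\mathcal M$ corresponds to
$$g_i=\sqrt{w_i},\qquad w_i=\int\omega B_i^2\Big/\int B_i^2 ,$$
and in this case we write $T$ and $\kappa$.

**Lemma 1.** *We have $\chi^{-1}\|T_g\|^2\|T_g^{-1}\|^2\le\kappa(g)\le\chi\|T_g\|^2\|T_g^{-1}\|^2$. Moreover $\kappa\ge c\|T^{-2}\|$.*

*Proof.* Bound $\omega$ by its extreme values in (2.1). For the last claim use $\|T\|^2\ge\min\omega$ and $\|T^{-1}\|^2\ge\|T^{-2}\|$. ∎

Fix a B-spline $B'$ in the variables $x'=(x_2,\dots,x_d)$. The *slice* of splines $u(x_1)B'(x')$ is invariant under every multiplier. On it, $T$ is the univariate operator associated with the weight
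$$\bar\omega(x_1)=\int\omega(x_1,x')B'(x')^2\,dx'\Big/\int B'(x')^2\,dx' .\tag{2.2}$$
Lower bounds for $\|T^{\pm1}\|$ can therefore be proved on a slice.

## 3. Diagonal scaling on an element

Let $b_j=\binom pjx^j(1-x)^{p-j}$ be the Bernstein basis of $\mathbb P_p$ on $[0,1]$. The function $b_j^2/\int b_j^2$ is a beta density, whose mean and $r$-th moment are
$$\xi_j=\frac{2j+1}{2p+2},\qquad\prod_{\nu=0}^{r-1}\frac{(2p+2)\xi_j+\nu}{2p+2+\nu}.$$
Hence, for each polynomial $\phi$,
$$\int\phi\,b_j^2\Big/\int b_j^2=(\mathcal A_p\phi)(\xi_j),\tag{3.1}$$
where $\mathcal A_p$ is a linear map on polynomials. It preserves the degree, fixes constants, and equals the identity up to $O(1/p)$ in bounded degree.

Since $x(1-x)b_j'=(j-px)b_j$, the differential operator
$$Xu=\frac{(px+\frac12)u+x(1-x)u'}{p+1}$$
satisfies $Xb_j=\xi_jb_j$.

**Lemma 2.** *For $u,v\in C^1[0,1]$ we have $\langle Xu,v\rangle=\langle u,(2x-X)v\rangle$. For $u\in\mathbb P_p$ we have $\|(2X-1)u\|\le\|u\|$.*

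*Proof.* The first claim is an integration by parts. In the variable $y=2x-1$, the operator $2X-1$ becomes
$$Z=\frac{py+(1-y^2)\partial_y}{p+1}.$$
Expanding the square and integrating the mixed term by parts gives
$$(p+1)^2\|Zu\|^2=\int\big(p^2y^2+3py^2-p\big)|u|^2+\int(1-y^2)^2|u'|^2 .$$
The Gegenbauer operator $u\mapsto-(1-y^2)^{-1}((1-y^2)^2u')'$ is symmetric for the weight $1-y^2$. Its eigenvalues on $\mathbb P_p$ are $j(j+3)$, $0\le j\le p$. The last integral is therefore at most $p(p+3)\int(1-y^2)|u|^2$. The terms in $y^2$ cancel, leaving $(p+1)^2\|Zu\|^2\le p(p+2)\|u\|^2$. ∎

For an interval $I$, let $\Delta(I)\subset\mathbb C$ be the open disc with diameter $I$. The *polydisc of an element* is
$$\Delta(Q)=\Delta(I_1)\times\dots\times\Delta(I_d).$$
We carry $b_j$, $\xi_j$ and $\mathcal A_p$ to $Q$ by affine maps and tensorization. For a function $f$, let $f(\mathbf X)$ multiply the Bernstein polynomial $b_{\mathbf j}$ by $f(\xi_{\mathbf j})$, and let $X_l$ correspond to $f(\zeta)=\zeta_l$.

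In coordinates where $Q=[-1,1]^d$, $X_l$ is the contraction $Z$ acting on $y_l$. So, if $f=\sum f_\alpha\zeta^\alpha$ is holomorphic near $\overline{\Delta(Q)}$,
$$\|f(\mathbf X)\|\le\sum_\alpha|f_\alpha|\qquad\text{for every }p.\tag{3.2}$$

**Lemma 3.** *Let $u_p$ be polynomials of degree at most $p$ in each variable, with unit norm on $Q$, along a sequence $p\to\infty$. There are a subsequence and a probability measure $\mu$ on $\overline{\Delta(Q)}$ such that*
$$\|f(\mathbf X)u_p\|^2\to\int|f|^2\,d\mu,\qquad\int_Q\phi|u_p|^2\to\int\phi(\operatorname{Re}\zeta)\,d\mu(\zeta)$$
*for every $f$ holomorphic near $\overline{\Delta(Q)}$ and every polynomial $\phi$.*

*Proof.* Take $Q=[-1,1]^d$. Each polynomial $P$ in $\zeta,\bar\zeta$ is uniquely a polynomial in $y=\operatorname{Re}\zeta$ and $\zeta$. Define a linear map by $\operatorname{Op}(y^\alpha\zeta^\beta)=y^\alpha Z^\beta$. Lemma 2 gives $\|y^\alpha Z^\beta u_p\|\le1$. Thus, along a subsequence, $\Lambda(P)=\lim\langle\operatorname{Op}(P)u_p,u_p\rangle$ exists for all $P$.

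As differential operators,
$$Z_l^*=2y_l-Z_l,\qquad Z_ly_l-y_lZ_l=\frac{1-y_l^2}{p+1},$$
and operators with different indices commute. Moving all factors $Z_l$ to the right gives
$$\operatorname{Op}(P_2)^*\operatorname{Op}(P_1)=\operatorname{Op}(P_1\overline{P_2}+R_p),$$
where $R_p$ has bounded degree and coefficients $O(1/p)$. Hence
$$\Lambda(P_1\overline{P_2})=\lim\langle\operatorname{Op}(P_1)u_p,\operatorname{Op}(P_2)u_p\rangle .$$
In particular $\Lambda(1)=1$, $\Lambda(|P|^2)\ge0$ and $|\Lambda(\zeta^\alpha\bar\zeta^\beta)|\le1$.

By the Lindahl–Maserick theorem [3, Ch. 4, §2], a linear functional with these three properties is integration against a probability measure on the closed unit polydisc. This proves the claim for polynomial $f$. The general case follows from (3.2) by Taylor approximation. ∎

The next lemma shows that every point of the polydisc is reached. For $z\in\Delta([0,1])$ set
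$$H(z)=z\log z+(1-z)\log(1-z),\qquad\Phi(z)=2\operatorname{Re}H(z)-H(\operatorname{Re}z)+\pi|\operatorname{Im}z| .$$

**Lemma 4.** *Fix $k\ge0$ and let $z_p\to z\in\Delta([0,1])$. Then $\Phi(z)<0$. For large $p$ there are unit vectors $u_p\in\operatorname{span}\{b_j:k<j<p-k\}$ with*
$$\|(X-z_p)u_p\|\le e^{p\Phi(z)+o(p)} .$$

*Proof.* Write $z=\alpha+i\beta$. On the upper half of the boundary circle, $|z|^2=\alpha$, $|1-z|^2=1-\alpha$ and $\arg\frac z{1-z}=\frac\pi2$. So $\operatorname{Re}H(z)=\frac12H(\alpha)-\frac\pi2\beta$ and $\Phi=0$ there. In the upper half-disc, $\partial_\beta\Phi=\pi-2\arg\frac z{1-z}>0$. As $\Phi$ is even in $\beta$, it is negative in the disc.

Put $s=(p+1)z_p-\frac12$ and $f=x^s(1-x)^{p-s}$, so that $Xf=z_pf$. Let $\Pi$ be the $L^2$-projection onto $\mathbb P_p$. The Legendre expansion gives
$$\|f-\Pi f\|^2\le\frac{\int x(1-x)|f'|^2}{(p+1)(p+2)}=\frac1{(p+1)(p+2)}\int\frac{|s-px|^2}{x(1-x)}|f|^2 .$$
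The function $|f|^2/\|f\|^2$ is a beta density concentrating at $\alpha$. From its moments, the right-hand side is $\big(\frac{\beta^2}{\alpha(1-\alpha)}+o(1)\big)\|f\|^2$. In the disc $\beta^2<\alpha(1-\alpha)$, so
$$\|\Pi f\|\ge c\|f\|=e^{pH(\alpha)+o(p)} .\tag{3.3}$$

Let $L$ be the normalized Legendre polynomial of degree $p+1$. For $v\in\mathbb P_p$, Lemma 2 gives
$$\langle(X-z_p)\Pi f,v\rangle=\langle(X-z_p)(\Pi f-f),v\rangle=2\langle\Pi f-f,xv\rangle .$$
Therefore $\|(X-z_p)\Pi f\|\le2|\langle f,L\rangle|$. By Leibniz's rule,
$$f^{(p+1)}=s(s-1)\cdots(s-p)\,x^{s-p-1}(1-x)^{-s-1}.$$
Insert Rodrigues' formula for $L$ and integrate by parts $p+1$ times; the boundary terms vanish. The reflection formula and Stirling's formula then give
$$|\langle f,L\rangle|=\frac{\sqrt{2p+3}}\pi\,|\mathrm B(s+1,p-s+1)|^2\,|\sin\pi s|\le e^{p(2\operatorname{Re}H(z)+\pi|\beta|)+o(p)},$$
where $\mathrm B$ is Euler's beta function. With (3.3), this proves the required estimate for $\tilde u=\Pi f/\|\Pi f\|$.

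Finally, let $\psi(\zeta)=\prod(\zeta-\xi_j)$, the product being over $j\le k$ and $j\ge p-k$. Then $\psi(X)\tilde u$ lies in the required span. The operator $\psi(X)$ commutes with $X$ and is bounded by (3.2). Also $\psi(X)\tilde u=\psi(z_p)\tilde u+o(1)$, and $\psi(z_p)\to(z(z-1))^{k+1}\ne0$. We take for $u_p$ the normalization of $\psi(X)\tilde u$. ∎

For $z\in\Delta(Q)$, map each $I_l$ affinely onto $[0,1]$, and let $\Phi_Q(z)<0$ be the largest value of $\Phi$ at the images of the $z_l$. If $z_p\to z$, tensor products of the functions in Lemma 4 are unit vectors $u_p$ with
$$\|(X_l-z_{p,l})u_p\|\le e^{p\Phi_Q(z)+o(p)},\qquad l=1,\dots,d.\tag{3.4}$$
Extended by zero, they are $C^k$ splines. The Bernstein polynomials that they involve are themselves B-splines.

## 4. Mass preconditioner for $C^0$ splines

When $k=0$, the B-splines restrict to Bernstein polynomials on each element. Thus $(Tu)|_Q=T_Q(u|_Q)$, where $T_Q$ is diagonal in the Bernstein basis.

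**Lemma 5.** *If $k=0$, then $\|T_Q^2-\omega_Q(\mathbf X)\|\le Chp^{-1/2}$, where $C$ depends only on $\omega$.*

*Proof.* The weight is a finite sum of products of univariate continuous piecewise polynomials. Both $T_Q^2$ and $\omega_Q(\mathbf X)$ are linear in $\omega$ and respect tensor products. It suffices to treat one factor $\phi$ on one span $I$, and to check that $\phi_I(X)$ is bounded.

In the local coordinate, the non-constant coefficients of $\phi_I$ are $O(h)$. By (3.2),
$$\|\phi_I(X)\|\le C,\qquad\|(\mathcal A_p\phi_I-\phi_I)(X)\|\le Ch/p .$$
By (3.1), the averages $\int\phi B_j^2/\int B_j^2$ equal $(\mathcal A_p\phi_I)(\xi_j)$ for the local indices $0<j<p$. For $j=0,p$, both numbers are averages of the Lipschitz function $\phi$ against densities whose mean distance from the endpoint is at most $h/(2p+2)$. They therefore differ by at most $Ch/p$.

On $[0,1]$, the multiplier that retains only the first coefficient is $u\mapsto u(0)b_0$. Its norm is $(p+1)/\sqrt{2p+1}$, and the same holds for the last coefficient. The two corrections thus have norm at most $Chp^{-1/2}$. ∎

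**Corollary 1.** *If $k=0$, there are $h_0,C>0$, depending only on $\omega$, such that $\kappa\le1+Ch$ for all $h\le h_0$ and all $p$.*

*Proof.* Let $x_Q$ be the centre of $Q$. Lemma 5 and (3.2) give $\|T_Q^2-\omega(x_Q)\|\le Ch$. For small $h$, the binomial series gives $\|T_Q-\omega(x_Q)^{1/2}\|\le Ch$. Hence $\|T_Qu\|^2=(1+O(h))\int_Q\omega|u|^2$, and we sum over $Q$. ∎

On a general mesh, the behaviour depends on the following condition.

**Assumption 2.** For every element $Q$, the polynomial $\omega_Q$ has no zero in $\overline{\Delta(Q)}$.

By Assumption 1, this holds on all sufficiently fine meshes.

**Theorem 1.** *Fix the mesh and let $k=0$.*

*(i) If Assumption 2 holds, then*
$$\lim_{p\to\infty}\kappa=\frac{\max\rho}{\min\rho},\qquad\rho(Q,z)=\frac{\omega_Q(\operatorname{Re}z)}{|\omega_Q(z)|},$$
*where the extrema are over all elements $Q$ and all $z\in\overline{\Delta(Q)}$.*

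*(ii) If Assumption 2 fails, then $\kappa\to\infty$. If $\omega_Q(z)=0$ for some $z\in\Delta(Q)$, then*
$$\liminf_{p\to\infty}p^{-1}\log\kappa\ge-\Phi_Q(z)>0 .$$

*Part (ii) also holds for every fixed $k\ge1$.*

*Proof.* **Part I: Enclosure of the spectrum.** Under Assumption 2, $\omega_Q$ has a holomorphic square root $f$ near $\overline{\Delta(Q)}$ that is positive on $Q$. By (3.2), $f(\mathbf X)$ and its inverse are bounded. Lemma 5 gives $T_Q^2=f(\mathbf X)^2(1+E)$, with $E$ diagonal and $\|E\|=O(p^{-1/2})$. Taking positive square roots of the diagonal entries,
$$T_Q=f(\mathbf X)(1+E)^{1/2}=f(\mathbf X)+O(p^{-1/2}).$$
By Lemma 3, each accumulation point of the local quotients $\int_Q\omega|u_p|^2/\|T_Qu_p\|^2$ has the form
$$\int\omega_Q(\operatorname{Re}\zeta)\,d\mu\Big/\int|\omega_Q(\zeta)|\,d\mu\ \in\ [\min\rho,\max\rho].\tag{4.1}$$
The quotient (2.1) is a convex combination of local quotients. So its accumulation points lie in the same interval.

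**Part II: Sharpness.** Let $z\in\Delta(Q)$ and take $u_p$ as in (3.4), with $z_p=z$. Each measure given by Lemma 3 satisfies $\int|\zeta_l-z_l|^2d\mu=0$ for all $l$, and so is the point mass at $z$. By (4.1), the quotient (2.1) of $u_p$ tends to $\rho(Q,z)$. Since $\rho$ is continuous on each closed polydisc, (i) follows.

**Part III: Complex zeros.** Let $k$ be fixed, $z_p\to z\in\Delta(Q)$, and $u_p$ as in (3.4). By (3.1), $T^2u_p=(\mathcal A_p\omega_Q)(\mathbf X)u_p$. Write
$$\mathcal A_p\omega_Q(\zeta)=\mathcal A_p\omega_Q(z_p)+\sum_lq_{p,l}(\zeta)(\zeta_l-z_{p,l}),$$
where the polynomials $q_{p,l}$ have bounded degree and coefficients. By Lemma 1 and (3.2),
$$c/\kappa\le\|T^2u_p\|\le|\mathcal A_p\omega_Q(z_p)|+e^{p\Phi_Q(z)+o(p)},$$
with $c$ independent of $z$.

Taking $z_p=z$ gives $\limsup c/\kappa\le\inf_{\Delta(Q)}|\omega_Q|$, which proves the first claim of (ii). If $\omega_Q(z)=0$, apply Hurwitz's theorem on the complex line through $z$ and $x_Q$. It provides zeros $z_p\to z$ of $\mathcal A_p\omega_Q$, which proves the second claim. ∎

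## 5. Mass preconditioner for splines of fixed regularity

The corrections at the knots had size $p^{-1/2}$ in Lemma 5. For $C^k$ splines their size becomes $p^{k-1/2}$.

**Theorem 2.** *Fix $k\ge1$ and a mesh satisfying Assumption 2. Suppose that, at some point $(t,x')$ of an interior mesh hyperplane $x_1=t$, the two one-sided derivatives $\partial_1\omega$ are both positive or both negative. Then $\kappa\ge cp^{4k-2}$ for large $p$. If $\omega$ depends only on $x_1$, then also $\kappa\le Cp^{4k-2}$.*

After renumbering the variables, the hypotheses hold for each non-constant polynomial $\omega$ on all sufficiently fine meshes.

*Proof.* **Part I: Reduction to the knots.** By continuity we may take $x'$ interior to a $(d-1)$-dimensional element. In (2.2), choose for $B'$ a Bernstein polynomial of that element with $\xi_{\mathbf j}\to x'$; it is a B-spline for large $p$. Then $\bar\omega\to\omega(\cdot,x')$ coefficientwise on each span.

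Let $S$ be $T$ or $T^{-1}$ on this slice. By Lemma 1 it suffices to prove
$$cp^{k-1/2}\le\|S\|\le Cp^{k-1/2}.\tag{5.1}$$
Indeed, when $\omega$ depends only on $x_1$, $T^{\pm1}$ is the tensor product of $S$ with the identity.

Let $\widetilde S$ act on piecewise polynomials as $(\mathcal A_p\bar\omega_I)^{\pm1/2}(X)$ on each span $I$, with the sign corresponding to $S$. By Assumption 2, for large $p$ these functions are holomorphic and uniformly bounded on fixed discs slightly larger than $\Delta(I)$. So $\|\widetilde S\|\le C$ by (3.2). By (3.1), $S$ and $\widetilde S$ agree on each B-spline supported in one span.

For $p\ge2k+1$, the other B-splines come in groups $B_0,\dots,B_k$, one for each interior knot. Consider such a knot $t$, with adjacent spans $I_\pm$ of lengths $h_\pm$. Let $b_l^\pm$ be the Bernstein polynomial on $I_\pm$ with a zero of order $l$ at $t$. Then
$$B_j|_{I_\pm}=\sum_{l=0}^kC^\pm_{lj}\,b_l^\pm ,$$
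where $C^\pm$ maps the Bernstein coefficients of a polynomial of degree $k$ on $I_-\cup I_+$ to its coefficients on $I_\pm$. This follows by fixing $p-k$ arguments of the blossom at $t$ [12]. The matrices $C^\pm$ are nonnegative, invertible and independent of $p$. Moreover $C^+_{lj}>0$ exactly when $l\le j$, and $C^-_{lj}>0$ exactly when $l\le k-j$.

For $y>0$ and $l\le k$,
$$b_l^\pm(t\pm y/p)\to e^{-y/h_\pm}(y/h_\pm)^l/l!,\tag{5.2}$$
with a uniform, exponentially decaying majorant. This has two consequences:

(a) the norm of $\sum_{l\le k}a_lb_l^\pm$ is comparable to $p^{-1/2}\max|a_l|$;

(b) the eigenvalues $s_j$ of $S$ on $B_j$, and those of $\widetilde S$ on $b_l^\pm$, are all within $O(1/p)$ of each other.

**Part II: Upper bound.** By (a) and (b), $\|(S-\widetilde S)B_j\|\le Cp^{-3/2}$. The Markov and Nikolskii inequalities give $|u^{(l)}(t)|\le Cp^{2l+1}\|u\|$ for $l\le k$. The coefficient of $b_l^+$ in $u$ is
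$$\sum_{\nu\le l}\binom l\nu\frac{(p-\nu)!}{p!}h_+^\nu u^{(\nu)}(t)=O(p^{k+1})\|u\| .$$
Since $C^+$ is invertible, the same bound holds for the coefficients of $B_0,\dots,B_k$. Summing over the knots gives the upper bound in (5.1).

**Part III: Lower bound.** Now let $t$ be the knot in the statement. By (5.2), $B_j(t+y/p)$ tends to a positive continuous function $\varphi_j(y)$, and
$$p\,(w_j-\bar\omega(t))\to\int\psi\varphi_j^2\Big/\int\varphi_j^2,\qquad\psi(y)=y\,\partial_1\omega(t\pm,x')\ \text{ for }\pm y>0 .$$
By hypothesis $\psi$ is strictly monotone.

For $y>0$, the ratio $\varphi_k/\varphi_0$ is a polynomial of degree $k$ with positive coefficients. For $y<0$, its reciprocal is such a polynomial in $-y$. So the ratio is strictly increasing. Two strictly monotone functions have nonzero covariance for the density $\varphi_0^2/\int\varphi_0^2$. Applied to $\psi$ and $(\varphi_k/\varphi_0)^2$, this shows that the limits for $j=0$ and $j=k$ differ. Therefore
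$$|s_k-s_0|\ge c/p .\tag{5.3}$$

The endpoint value of the Jacobi Christoffel function [13, §4.5] gives $q\in\mathbb P_{p-2k-1}$ with
$$q(0)=1,\qquad\int_0^1\tau^{2k}(1-\tau)^{2k+2}q(\tau)^2d\tau\le Cp^{-4k-2}.$$
Set $u=(x-t)^k(1-\tau)^{k+1}q(\tau)$ on $I_\pm$, with $\tau=|x-t|/h_\pm$, and $u=0$ elsewhere. This is a $C^k$ spline with $\|u\|\le Cp^{-2k-1}$. Its coefficients on $B_0,\dots,B_k$ are $c_j^*/\binom pk$, where $c_j^*=(-h_-)^{k-j}h_+^j$. Its coefficients on the groups of the other knots vanish. Hence $(S-\widetilde S)u$ is a combination of $b_0^+,\dots,b_k^+$ on $I_+$.

The coefficients of $b_0^+,\dots,b_{k-1}^+$ vanish for $u$, and so for $\widetilde Su$. For $Su$ they form the vector $\binom pk^{-1}C'(s_jc_j^*)_j$, where $C'$ consists of the first $k$ rows of $C^+$. The kernel of $C'$ is spanned by $c^*$, which has no zero entry. Thus
$$|C'(s_jc_j^*)_j|\ge c\,|s_k-s_0| .$$
By (a) and (5.3), $\|(S-\widetilde S)u\|\ge cp^{-k-3/2}\ge cp^{k-1/2}\|u\|$. Since $\widetilde S$ is bounded, (5.1) follows. ∎

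## 6. Mass preconditioner for splines of maximal regularity

In this section $k=p-1$ and the mesh is uniform. We first take $d=1$ and rescale the knot spacing to 1.

Let $N_q$ and $N_q^*$ be the B-splines of degree $q$ and unit integral with knots $0,1,\dots,q+1$ and $0,0,1,\dots,q$, respectively. We number the basis so that $B_{-1}$ is a multiple of $N_p^*$ and $B_i=N_p(\cdot-i)$ for $i=0,1,\dots$, as long as the support fits in the interval. Write $\nabla f=f-f(\cdot-1)$, and set
$$a=p+1,\qquad m=\lfloor(p-1)/5000\rfloor .$$

The obstruction comes from $N_p^*$. It is exponentially close to a combination of translates of $N_p$, and a stable multiplier must nearly preserve this relation.

**Lemma 6.** *Let $m\ge1$. Then $\|\nabla^jN_p\|\le32^{-j}$ for $0\le j\le m$, and*
$$u=N_p^*-\sum_{j=0}^{m-1}\frac a{a+j}\nabla^jN_p\quad\text{satisfies}\quad\|u\|\le2\cdot32^{-m}.$$

*Proof.* Let $\xi\in\mathbb R$ and $s=2|\sin(\xi/2)|$. Then $s/|\xi|\le e^{-s^2/24}$. For $|\xi|\le2\pi$ this follows from the product formula for the sine, and otherwise from $1/\pi<e^{-1/6}$. By Plancherel's theorem,
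$$\|\nabla^jN_q\|\le\|N_0\|\max_{s\ge0}s^je^{-qs^2/24}=\Big(\frac{12j}{eq}\Big)^{j/2}\le32^{-j}\qquad(j\le m,\ q\ge p-1).$$

The B-spline derivative formula gives $N_q^*=N_q+\frac{q+1}{q+2}(N_{q+1}^*)'$ and $N_{q+1}'=\nabla N_q$. Iterating, we obtain $u=\frac a{a+m}(N_{p+m}^*)^{(m)}$.

A B-spline with unit integral is the density of a uniformly random convex combination of its knots [6]. Conditioning on the weight of one of the knots at 0 gives
$$N_q^*(x)=(q+1)\int_0^1\tau^{q-1}N_{q-1}(x/\tau)\,d\tau .$$
Take $q=p+m$, differentiate $m$ times and apply Minkowski's inequality. This yields $\|u\|\le\frac a{p+1/2}\|\nabla^mN_{p-1}\|$. ∎

Let $(b)_\mu$ denote the rising factorial, and define the polynomials
$$e_l(x)=(-1)^l\binom xl,\qquad\pi_\mu(x)=\frac{(a+x)_\mu}{(a)_\mu}.$$
For $b>0$, let $\mathcal L_b$ be the linear functional on polynomials with $\mathcal L_be_l=1/(b+l)$.

**Lemma 7.** *We have $\mathcal L_a(e_l\pi_\mu)=1/(a+\mu+l)$. For $\mu\le a$ there is a polynomial $v_\mu$ such that*
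$$\int N_p(x-i)v_\mu(x)\,dx=\pi_\mu(i)\ \text{ for all }i,\qquad|\pi_\mu|,|v_\mu|\le11^\mu\ \text{ on }[0,2a].$$

*Proof.* From $(x+b)e_l=(l+b)e_l-(l+1)e_{l+1}$ we get $\mathcal L_b((x+b)f)=b\,\mathcal L_{b+1}f$. Applying this for $b=a,\dots,a+\mu-1$ proves the first claim.

Write $(\tau/(e^\tau-1))^a=\sum\beta_j\tau^j$. Since $\int N_p(x)e^{\tau x}dx=((e^\tau-1)/\tau)^a$, the polynomial $v_\mu=\sum_j\beta_j\pi_\mu^{(j)}$ has the required integrals.

For $|\tau|\le1$ we have $|\tau/(e^\tau-1)|\le e^{2|\tau|}$. Cauchy's estimate on $|\tau|=j/a$ gives $|\beta_j|\le(e^2a)^j/j!$ for $j\le a$. On $[0,2a]$, each linear factor $1+x/(a+\nu)$ of $\pi_\mu$ is at most 3 and has slope at most $1/a$. So $|\pi_\mu^{(j)}|/j!\le\binom\mu j3^{\mu-j}a^{-j}$, and $|v_\mu|\le(3+e^2)^\mu\le11^\mu$. ∎

**Theorem 3.** *There are absolute constants $\delta\in(0,\frac12)$ and $C$ with the following property. Let $d=1$, $k=p-1$, $p\ge C$, and let the mesh be uniform with at least $2p$ spans. Then every multiplier satisfies*
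$$|g_i-g_{-1}|\le Ce^{-\delta p}\|T_g\|,\qquad0\le i\le\delta p .$$

*Proof.* Subtracting $g_{-1}$ from all entries at most doubles the norm. So assume $g_{-1}=0$ and put $K=\sqrt{2p}\,\|T_g\|$. Let $r=\lfloor\delta p\rfloor$, with $\delta$ to be chosen so small that, in particular, $2r<m$. All splines below are supported in $[0,2p]$.

**Part I: High differences.** Set $\gamma_l=\sum_i(-1)^i\binom lig_i$. By binomial inversion, $g_i=\sum_{l<m}\gamma_le_l(i)$ for $0\le i<m$. Since $\gamma_l=\int T_g\nabla^lN_p$, Lemma 6 gives
$$|\gamma_l|\le K\,32^{-l},\qquad l<m.\tag{6.1}$$

**Part II: A test function for each low difference.** Fix $0\le\nu\le r$ and expand in partial fractions
$$R(l)=\frac{(a+\nu)_{r+1}}{(a+l)_{r+1}}\prod_{\substack{0\le j\le r\\ j\ne\nu}}\frac{l-j}{\nu-j}=\sum_{\mu=0}^r\frac{\alpha_\mu}{a+\mu+l}.$$
Then $R(\nu)=1$, and $R$ vanishes at the other integers in $[0,r]$. For integers $l>r$,
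$$|R(l)|\le\frac{l!}{(l-r)!\,\nu!\,(r-\nu)!}\le3^l .$$
Computing the residues gives
$$|\alpha_\mu|\le\frac{(2a)^{2r+1}}{\nu!(r-\nu)!\,\mu!(r-\mu)!},\qquad\sum_\mu|\alpha_\mu|\le A:=2a\Big(\frac{4ea}r\Big)^{2r}.$$
Put $P=\sum\alpha_\mu\pi_\mu$ and $v=\sum\alpha_\mu v_\mu$. Both are bounded by $11^rA$ on $[0,2a]$.

**Part III: Low differences.** Let $u$ be as in Lemma 6, and define
$$\mathcal L^{(m)}f=\sum_{j<m}\frac1{a+j}\sum_{i\le j}(-1)^i\binom jif(i).$$
Since $T_gN_p^*=0$, Lemma 7 gives
$$-\frac1a\int(T_gu)\,v=\sum_{l<m}\gamma_l\,\mathcal L^{(m)}(e_lP).$$
By binomial inversion, $\mathcal L^{(m)}=\mathcal L_a$ on polynomials of degree less than $m$. Hence $\mathcal L^{(m)}(e_lP)=R(l)$ for $l<m-r$. For the remaining $l$ we use $|\mathcal L^{(m)}(e_lP)|\le4^m11^rA$. Solving for $\gamma_\nu$, and applying Lemma 6 and (6.1),
$$|\gamma_\nu|\le K\Big(2\cdot32^{-m}11^rA+(3/32)^r+2\cdot8^{-m}352^rA\Big).$$

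Now $p^{-1}\log A\to2\delta\log(4e/\delta)$, which tends to 0 with $\delta$, while $m/p\to1/5000$. For a sufficiently small absolute $\delta$, the bracket is therefore at most $C8^{-r}$. For $0\le i\le r$ we conclude that
$$|g_i|\le2^r\max_{\nu\le r}|\gamma_\nu|\le CK4^{-r}\le Ce^{-\delta p}\|T_g\| .\qquad∎$$

We return to the unit cube in dimension $d$.

**Assumption 3.** On some element of the geometry mesh adjacent to the face $x_1=0$, the weight depends on $x_1$.

After renumbering the variables, every non-constant polynomial satisfies this assumption.

**Theorem 4.** *Let $k=p-1$, let the mesh be uniform, and let Assumption 3 hold. There are $c,C>0$ and an integer $\sigma\ge1$, depending only on $\omega$, such that for $p\ge C$ and $ph\le c$:*

*(i) $\kappa\ge c\,(h^\sigma e^{\delta p})^4$;*

*(ii) $\kappa(g)\ge1+c\,(ph)^\sigma-Ce^{-\delta p}$ for every invertible diagonal scaling $g$.*

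*Proof.* On the element in Assumption 3, let $x_1^{\sigma-1}$ be the lowest power of $x_1$ that occurs in $\partial_1\omega$. There are $\eta>0$ and an open box $U$ such that, on $(0,\eta)\times U$, $\partial_1\omega$ has constant sign and $|\partial_1\omega|\ge cx_1^{\sigma-1}$.

For small $ph$ we have $2ph\le\eta$, and we can choose a slice with $B'$ supported in $\overline U$. On this slice $B_i$ is the translate of $B_0$ by $ih$. Therefore
$$|w_i-w_0|=\frac{\int|\bar\omega(x+ih)-\bar\omega(x)|B_0^2}{\int B_0^2}\ge c\,(ih)^\sigma,\qquad0\le i\le r=\lfloor\delta p\rfloor .\tag{6.2}$$
Take $i=1$ and apply Theorem 3 to the multipliers $w^{1/2}$ and $w^{-1/2}$. This gives $\|T^{\pm1}\|\ge ch^\sigma e^{\delta p}$, and (i) follows from Lemma 1.

For (ii) we may assume $\kappa(g)\le2$. Lemma 1 gives
$$\|T_g\|\le\sqrt{2\chi}\,/\|T_g^{-1}\|\le\sqrt{2\chi}\,|g_0| .$$
By Theorem 3, $g_r/g_0=1+O(e^{-\delta p})$. The quotient (2.1) equals $w_i/g_i^2$ at $B_iB'$. Comparing $i=0$ with $i=r$ and using (6.2) proves (ii). ∎

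**Corollary 2.** *In the setting of Theorem 4, there are $c_1,c_2>0$ such that, along any sequence with $h\to0$ and $ph\le c$,*
$$\kappa\to1\ \text{ if }p\le c_1\log(1/h),\qquad\kappa\to\infty\ \text{ if }p\ge c_2\log(1/h).$$

*Proof.* The second claim follows from Theorem 4(i), with $c_2>\sigma/\delta$.

The first is the argument of [10, Theorem 2]. Since $\omega$ is Lipschitz,
$$\big|[\mathbf M]_{ij}/\sqrt{w_iw_j}-[\widehat{\mathbf M}]_{ij}\big|\le Cph\,[\widehat{\mathbf M}]_{ij}.$$
Hence (2.1) differs from 1 by at most $Cph\operatorname{cond}(\widehat{\mathbf M})$. By the proof of [10, Lemma 1], $\operatorname{cond}(\widehat{\mathbf M})\le(4(p+1)^39^p)^d$. ∎

## 7. Examples

### 7.1. Convex quadrilaterals

The bilinear parametrization of a strictly convex quadrilateral has a positive affine Jacobian. This maps $\overline{\Delta(Q)}$ onto the disc with diameter $[\min_Q\omega,\max_Q\omega]$. So Assumption 2 holds on every mesh, and $\rho=\cos\arg\omega(z)$. For $C^0$ splines, Theorem 1 gives
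$$\lim_{p\to\infty}\kappa=\max_Q\tfrac12\big(\chi_Q^{1/2}+\chi_Q^{-1/2}\big),\qquad\chi_Q=\max_Q\omega\big/\min_Q\omega .$$

Consider the trapezoid $\mathbf F(x)=(x_1,(1+x_1)x_2)$, for which $\omega=1+x_1$. In the proof of Theorem 4 we may take $\sigma=\eta=1$ and $U=(0,1)$. On uniform meshes we obtain the following.

| Splines | Mesh | Behaviour of $\kappa$ as $p\to\infty$ |
|---|---|---|
| $C^0$ | fixed $h$ | tends to $(2+h)/(2\sqrt{1+h})$ |
| $C^k$, fixed $k\ge1$ | fixed $h\le1/2$ | of exact order $p^{4k-2}$ |
| $C^{p-1}$ | $h=1/(2p)$ | at least $cp^{-4}e^{4\delta p}$ |

Without the scaling, the condition number is at most 2 in all three cases.

### 7.2. An hourglass

Take one element and $\mathbf F(x)=(x_1,(x_2-\frac12)\,\omega(x_1))$, where $\omega=1+\lambda(2x_1-1)^2$ and $\lambda>0$. The parametrization is regular for every $\lambda$. The Jacobian vanishes at $z_1=\frac12\pm\frac i{2\sqrt\lambda}$.

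By Theorem 1, $\kappa$ has a finite limit for $\lambda<1$, diverges for $\lambda=1$, and grows at least exponentially for $\lambda>1$. For $\lambda=4$ we take $z=(\frac12+\frac i4,\frac12)$ and find
$$\Phi_Q(z)=\log\tfrac58+\tfrac\pi4-\arctan\tfrac12<-0.148 .$$
Thus $\kappa\ge1.15^p$ for large $p$, whereas $\widehat{\mathbf M}$ alone gives a condition number at most 5.

## 8. Conclusions

The diagonal scaling imitates multiplication by $\sqrt\omega$, but on oscillating polynomials of high degree it evaluates $\sqrt\omega$ at non-real points. For $C^0$ splines on a fixed mesh, this gives an exact criterion for degree robustness and the exact limit of the condition number. For smoother splines, the knots destroy robustness even on a trapezoid. For maximal regularity on uniform meshes with $h$ a small multiple of $1/p$, no diagonal scaling is asymptotically exact under Assumption 3.

The lower bounds are asymptotic, and our constant $\delta$ is very small. They are compatible with the good performance reported in [10] for $p\le6$, but show that the linear trend observed there cannot hold uniformly in $h$ and $p$. We have not treated maximal regularity with $p\to\infty$ on a fixed mesh of several elements, nor singular, rational or multipatch geometries.
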